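\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fBR}{f_{\mathrm{BR}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tg}{\tilde g}

\title{Smoothed Stackelberg Budget Allocation:\\ An Additive Approximation Scheme in Dimension Two\\ and Hardness above It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Stackelberg budget allocation game, a leader commits to a random advertising campaign on a bipartite graph of media and customers, and a follower replies in his own interest.
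We ask whether a near-optimal commitment can be computed when both budgets are large but each medium has only local reach.
On graphs of bounded degree with $n$ vertices, the answer depends on noise and on dimension.
Without noise, an additive error of $\epsilon n$ is hard to achieve even on planar graphs.
Now perturb the follower's value for each medium and each recaptured customer independently, at an arbitrarily small fixed level.
For graphs of dimension at most two, which include planar and minor-free graphs, we give a polynomial-time algorithm that, with high probability, has error at most $\epsilon n$ for all but $\epsilon n$ values of the follower's budget.
It allows an arbitrarily powerful follower, tolerates adversarial near-best responses, and extends to all games with local utilities in which the leader's budget is at least $\epsilon n$.
The threshold is sharp: in every dimension above two, no such algorithm exists for small fixed noise unless NP $=$ RP.
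The proof extends the Aizenman--Wehr rounding effect to systems that are chosen after the disorder has been seen.
\end{abstract}

\section{Introduction}
Hatano \emph{et al.}~\cite{Hatano} introduced the \emph{Stackelberg budget allocation game} to describe an incumbent who advertises in anticipation of a competitor.
The incumbent (the \emph{leader}) commits to a distribution over sets of media.
The competitor (the \emph{follower}) then buys media both to win fresh customers and to take hers, so the game is not zero-sum.
For a constant follower's budget, they obtained the ratio $1-1/e-\epsilon$ up to an additive loss that can be of the order of the follower's whole audience.
They also solved the game exactly when each customer sees one medium, in time polynomial in the number of the follower's strategies.
Neither algorithm is efficient when the follower's budget grows with the market.

Many large markets are geographic: a billboard or a local radio station reaches only nearby customers.
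For a single advertiser, this leads to an approximation scheme.
One cuts the graph into small regions, ignores the customers on their borders, and optimizes inside each region.
Any finite dimension suffices for this argument.

The argument fails when there is a follower.
A small change in his utility can change his best response everywhere, and with it a constant fraction of the leader's utility.
It is natural to hope that random variation in the data removes such instances.
The difficulty is that the leader moves after seeing the data.
She has a continuum of strategies, and some of them cancel the noise exactly.

In this paper, we determine the dimensions in which noise restores approximability.
We consider graphs of bounded degree with $n$ vertices.
Such a graph has \emph{dimension at most $d$} if, for every $r$, removing $O(nr^{-1/d})$ edges leaves pieces of at most $r$ vertices.
The instance is arbitrary, except that the follower's value for each medium and each recaptured customer receives independent uniform noise of a fixed level $\sigma$.
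Our results are as follows.
\begin{itemize}
\item \emph{In dimension two, every $\sigma>0$ yields an additive approximation scheme} (Theorem~\ref{thm:main}).
With high probability, its error is at most $\epsilon n$ for all but $\epsilon n$ values of the follower's budget.
No relation between the activation and recapture probabilities is needed.
When the leader's budget is at least $\epsilon n$, the same holds for arbitrary local utilities, submodular or not.

\item \emph{In the same setting, a cooperative follower is worth almost nothing.}
The benchmark breaks ties in the leader's favor.
Our strategy comes within $\epsilon n$ of it even if the follower gives up $\delta n$ of his utility to hurt her, where $\delta>0$ does not depend on $n$.

\item \emph{Neither the noise nor the bound on the dimension can be relaxed} (Theorem~\ref{thm:hard}).
Unless NP $=$ RP, there is no such scheme on planar graphs when $\sigma=0$, or in any dimension $d>2$ when $\sigma$ is a small constant.
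Both statements concern the budget allocation game itself.
\end{itemize}

The threshold comes from comparing two quantities.
The total noise in a region with $r$ vertices has order $r^{1/2}$, while the rest of the market acts on the region through about $r^{1-1/d}$ edges.
The noise can prevail exactly when $d\le 2$.

Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} fixes notation.
Section~\ref{sec:model} defines the smoothed game, states the main theorem, and proves the hardness results.
Section~\ref{sec:stable} constructs stable commitments, Section~\ref{sec:alg} turns them into an algorithm, and Section~\ref{sec:con} concludes.

\section{Related work}\label{sec:rel}
The bipartite influence model is due to Alon \emph{et al.}~\cite{AGT}, and Wilder and Vorobeychik~\cite{WV} studied a zero-sum game on it.
Explicitly given Stackelberg games are solved by multiple linear programs~\cite{CS}.
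Blum \emph{et al.}~\cite{BHHS} studied general-sum games in which both players have exponentially many strategies.
They solved a class in which the leader can pay incentives, and showed that efficient best responses do not in general give an approximation scheme.
For ordinary optimization problems on planar graphs, such schemes go back to Lipton and Tarjan~\cite{LT} and Baker~\cite{Baker}.

In generic bimatrix games, the leader's value does not depend on how exact ties are broken~\cite{vSZ}.
The loss caused by near-best responses was studied by Bai \emph{et al.}~\cite{BJWX} and Gan \emph{et al.}~\cite{GHWX}.
Genericity does not bound this loss at the scale $\delta n$ that a decomposition of the graph requires.
Ananthakrishnan \emph{et al.}~\cite{ADY} used smoothed analysis~\cite{ST} to find local Stackelberg optima of matrix games.
We seek a global optimum of an exponentially large game in which only $n$ parameters are perturbed.

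The comparison of noise with boundary is that of Imry and Ma~\cite{IM}.
Aizenman and Wehr~\cite{AW} made it rigorous for two-dimensional spin systems, and Imbrie~\cite{Imbrie} proved that order survives weak noise in dimension three.
From Dario, Harel and Peled~\cite{DHP} we take the plan of showing that a block is good with small probability and then repeating the attempt on many scales.
These results concern a system that is fixed before the disorder is drawn.
In our setting the leader chooses the system afterwards, and their conclusion fails for some of her choices (Example~\ref{ex:tie}).
The new steps are to show that she loses little by avoiding those choices (Lemma~\ref{lem:block}) and to handle the follower's global budget (Lemma~\ref{lem:budget}).

\section{Preliminary}\label{sec:pre}

\subsection{Stackelberg budget allocation game}
Let $G=(U,V;E)$ be a bipartite graph of media $U$ and customers $V$, with maximum degree at most $\Delta$.
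We put $n=|U|+|V|$, write $N_v$ for the neighborhood of $v$, and identify sets with characteristic vectors.
The leader chooses $x\in D_L$, a distribution over sets $z\subseteq U$ with $|z|\le k_L$.
The follower chooses $y\in D_F=\{y\subseteq U: |y|\le k_F\}$.
Functions of $z$ are extended to distributions by expectation. In particular, $|x|=\E_{z\sim x}|z|$.

A \emph{local game} has utilities $f=\sum_{v\in V}f_v$ for the leader and $g=\sum_{v\in V}g_v$ for the follower.
Here $f_v(z,y)$ and $g_v(z,y)$ lie in $[0,1]$ and depend only on the coordinates in $N_v$.
The \emph{budget allocation game}~\cite{Hatano} is the following special case.
Each edge has an activation probability $p_{uv}$ and a recapture probability $p_{F,uv}$.
With $P_v(z)=1-\prod_{u\in N_v\cap z}(1-p_{uv})$ and $P_{F,v}(y)=1-\prod_{u\in N_v\cap y}(1-p_{F,uv})$, we set
\[
f_v=P_v(z)\bigl(1-P_{F,v}(y)\bigr),\qquad
g_v=P_v(z)P_{F,v}(y)+\bigl(1-P_v(z)\bigr)P_v(y).
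\]

\subsection{Dimension}
For a vertex set $B$, let $\partial B$ be the set of edges with exactly one end in $B$.

\begin{definition}\label{def:dim}
The graph $G$ has \emph{dimension at most $d$}, with constant $\kappa$, if for every $r\ge1$ its vertices can be partitioned into blocks of size at most $r$ with at most $\kappa nr^{-1/d}$ edges between blocks.
\end{definition}

Bounded-degree graphs that are planar, or that exclude a fixed minor, have dimension at most two by recursive separation~\cite{LT,AST}.
So do graphs drawn in the plane with bounded vertex density and bounded edge length, even with crossings: cut along a randomly shifted square grid.

\section{Smoothed budget allocation game}\label{sec:model}

\subsection{Definition}
Let $\sigma\in[0,1]$, and let $\omega_i$ $(i\in U\cup V)$ be independent and uniform on $[-\sigma,\sigma]$.
In the \emph{smoothed game}, the leader's utility is $f$ and the follower's utility is
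\[
\tg(z,y)=g(z,y)+\sum_{v\in V}\omega_v f_v(z,y)+\sum_{u\in U}\omega_u y_u .
\]
In the budget allocation game, up to a term independent of $y$, this means that the follower values recapturing $v$ at $1-\omega_v$ and has a side benefit $\omega_u$ from medium $u$.
Both players know $\omega$, and algorithms read its binary digits on demand.
Each term $g_v+\omega_vf_v$ varies by at most $2$.
Hence adding or removing one of the follower's media changes $\tg$ by at most $\Lambda=2\Delta+1$.

Let $\fBR(x)$ be the largest value of $f(x,y)$ over the maximizers $y$ of $\tg(x,\cdot)$ in $D_F$.
The strong Stackelberg value is $\OPT=\max_{x\in D_L}\fBR(x)$.
Our main result is the following.

\begin{theorem}\label{thm:main}
Fix $\Delta$, $\kappa$ and $\sigma,\epsilon\in(0,1]$.
There are a constant $\delta>0$ and a deterministic $O(n^3)$-time algorithm with the following property.
Consider any local game on a sufficiently large graph of maximum degree at most $\Delta$ and dimension at most two with constant $\kappa$.
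With probability $1-e^{-\Omega(n)}$, for every $k_L\ge\epsilon n$ and for all but at most $\epsilon n$ values of $k_F\in\{0,\dots,|U|\}$, the algorithm outputs $x\in D_L$ such that
\[
f(x,y)\ge\OPT-\epsilon n
\quad\text{for all } y\in D_F \text{ with } \tg(x,y)\ge\max_{y'\in D_F}\tg(x,y')-\delta n .
\]
For budget allocation games, the condition $k_L\ge\epsilon n$ is not needed.
\end{theorem}

The exceptional budgets may depend on $\omega$ and $k_L$.
The guarantee is multiplicative whenever $\OPT=\Omega(n)$.
In a budget allocation game without isolated vertices, this is so if $k_L=\Omega(n)$ and all $p_{uv}$ and $1-p_{F,uv}$ are bounded away from zero.

Noise does not make every commitment stable.

\begin{example}\label{ex:tie}
Let $G$ be a perfect matching with $(p_{uv},p_{F,uv})=(1,1/2)$, and let $\sigma$ be small.
If the leader buys $u$ with probability $r_u$, then $u$ is worth $1+\omega_u-r_u(1+\omega_v)/2$ to the follower.
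By choosing $r_u=(1/2+2\omega_u)/(1+\omega_v)$, she makes every medium worth exactly $3/4$.
If the follower pays $3/4$ per medium, then all his replies are optimal, and her utility varies by a factor of two among them.
\end{example}

\subsection{Hardness}
We rule out a weaker guarantee than that of Theorem~\ref{thm:main}.
Call a possibly randomized algorithm \emph{$\epsilon$-accurate} if the following holds for every sufficiently large instance with $k_L\ge\epsilon n$.
With probability at least $0.9$, for all but $\epsilon n$ values of $k_F$, it lists explicitly a strategy $x\in D_L$ with $\fBR(x)\ge\OPT-\epsilon n$.

\begin{theorem}\label{thm:hard}
Assume $\mathrm{NP}\ne\mathrm{RP}$.
\begin{enumerate}
\item[(a)] There are $\Delta$ and $\epsilon>0$ such that, for $\sigma=0$, no polynomial-time algorithm is $\epsilon$-accurate for budget allocation games on planar graphs of maximum degree $\Delta$.
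\item[(b)] For every $d>2$, there are $\Delta,\kappa$ and $\epsilon,\sigma_0>0$ such that, for every rational $\sigma\in[0,\sigma_0]$, no polynomial-time algorithm is $\epsilon$-accurate for budget allocation games on graphs of maximum degree $\Delta$ and dimension at most $d$ with constant $\kappa$.
\end{enumerate}
\end{theorem}

Both parts use the same encoding.
Take a set $I$ of \emph{sites}, with two media $u_i^0,u_i^1$ for each site $i$.
A \emph{configuration} $s\in\{0,1\}^I$ stands for the follower's purchase $\{u_i^{s_i}:i\in I\}$.
A \emph{plain customer on $S$} is adjacent to the media in $S$ with $p=p_F=1$.
For such a customer, $g_v$ indicates that $y$ meets $S$, and $f_v$ indicates that $z$ meets $S$ and $y$ does not.
Plain customers on $\{u_i^1\}$, $\{u_i^0\}$, $\{u_i^0,u_j^0\}$ and $\{u_i^0,u_j^1\}$ contribute
\[
s_i,\qquad 1-s_i,\qquad 1-s_is_j,\qquad 1-s_i+s_is_j
\]
to $g$. They therefore encode any integer quadratic polynomial, up to a constant.

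Suppose that every medium has fewer than $C$ customers, where $C$ is a constant.
To \emph{lock} the instance, add $2C$ plain customers on each $\{u_i^0,u_i^1\}$.
Also add $\lfloor |I|/C\rfloor$ \emph{spare} media, each with $C$ plain customers of its own.
Draw $k_F$ uniformly from $\{|I|,\dots,|I|+\lfloor|I|/C\rfloor\}$.

If $\sigma(\Delta+1)<1/2$, then every best response to every $x$ consists of a configuration and some spare media.
Indeed, the marginal value in $g$ is at least $2C$ for the first medium of a site, exactly $C$ for a spare medium, and at most $C-1$ for the second medium of a site.
Noise changes these values by less than $1/2$.
So the follower gains by filling an empty site, giving up a spare or second medium if his budget is tight.
If no site is empty and some site has two media, then a spare medium is unused, and he gains by an exchange.

The added customers give the leader at most $|I|$ in total.
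We will have $n=O(|I|)$, and we choose $\epsilon$ so that $\epsilon n\le0.1|I|/C$.
An $\epsilon$-accurate algorithm then has error at most $0.1|I|/C$ at our random $k_F$ with probability at least $0.81$.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
Satisfiability is NP-hard for planar circuits of NAND gates and fan-out nodes of degree three, since crossings can be simulated~\cite{McColl}.
Create a site for each input, each fan-out node, and each of the three ports of a gate.
Extend the output wire to a path containing at least $90\%$ of all sites.
Give a wire $ij$ the penalty $(s_i-s_j)^2$.
Give a gate with inputs $i,j$ and output $l$ the penalty $s_is_j+(1-s_l)(3-2s_i-2s_j)$.
Each penalty is zero for a correct evaluation and at least one otherwise.

Encode $s_{\rm out}$ minus twice the total penalty.
Every maximizer is a correct evaluation, and its value on the path is $1$ exactly when the circuit is satisfiable.
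Add $L$ plain customers, called \emph{prizes}, on each single medium; this adds a constant to $g$.
Lock the instance and set $k_L=|I|$.

The graph of interacting sites is planar with maximum degree three.
Splitting each of its vertices into two adjacent vertices preserves planarity, so $G$ is planar.
Choose the constant $L$ so that the customers other than prizes give the leader at most $0.1L|I|$.
The follower's utility does not depend on $x$, so buying the media $u_i^{1-s_i}$ for a maximizer $s$ shows $\OPT\ge L|I|$.
A strategy of value at least $0.9L|I|$ collects at least $0.7L|I|$ from prizes on the path.
It therefore spends at least $0.7k_L$ in expectation on the media $u_i^{1-s_{\rm out}}$ of the path, which reveals $s_{\rm out}$.
Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

For part (b), we replace the path by a structure that transmits a bit in spite of the noise.
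We must also prevent the leader from using the noise to steer the follower.

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
By~\cite{PY,ALMSS}, there are rational constants $\alpha,\beta>0$ and a reduction from SAT to bounded-degree graphs $H$ on $m$ vertices.
The independence number is at least $(\alpha+\beta)m$ for yes-instances and at most $(\alpha-\beta)m$ for no-instances.
Taking disjoint copies, we may assume that $m$ is large and that two given instances have the same $m$.

\emph{Construction.}
Fix integers $a,b$ with $b^{1/2}<a\le b^{1-1/d}$, and let $J$ be least with $a^J\ge m$.
Take a complete $b$-ary tree of height $J$.
A node at height $j$ receives a \emph{hub} of $a^j$ sites, joined by a bounded-degree graph of edge expansion at least a constant $h_0>0$.
Such graphs can be constructed for every size (see, e.g.,~\cite{Dinur}).
The sites of each nonroot hub are \emph{linked} to distinct sites of its parent's hub.
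Each vertex $i$ of $H$ is also a site, and is assigned its own site $\pi(i)$ in the root hub.
The total number $n_0=\Theta(b^J)$ of sites is polynomial in $m$, and $m=o(n_0)$.
Let
\begin{align*}
A(s)={}&C_1\Bigl[\sum_{i\in V(H)}(s_i-\alpha)s_{\pi(i)}-\sum_{ij\in E(H)}s_is_j\Bigr]\\
&-\sum_{\text{links }ij}|s_i-s_j|-C_2\sum_{\text{hub edges }ij}|s_i-s_j|,
\end{align*}
where $C_1$ and $C_1\alpha$ are integers and $C_1\beta\ge b+1$.
Two sites \emph{interact} if they share a term of $A$.
The \emph{market} of $H$ has the following customers.
\begin{enumerate}
\item[(i)] Plain customers encode $A$. Each term $-|s_i-s_j|$ is encoded by one customer on $\{u_i^0,u_j^1\}$ and one on $\{u_i^1,u_j^0\}$.
\item[(ii)] Each site has $L$ plain customers on $\{u_i^0\}$, called \emph{prizes}. It also has $L$ customers with $(p,p_F)=(1,1)$ at $u_i^1$ and $(0,1)$ at $u_i^0$.
\item[(iii)] For each ordered interacting pair $(i,j)$ and each $c\in\{0,1\}$, one customer has $(p,p_F)=(1,0)$ at $u_i^c$ and $(0,1)$ at $u_j^{1-c}$. The pair also has one plain customer on $\{u_i^0\}$ and one on $\{u_j^0\}$.
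\end{enumerate}
Given two instances with the same $m$, take the disjoint union of their markets, lock it, and set $k_L=n_0$.
The remaining constants are chosen in the order $L,C_2,C,\sigma_0$.
We require $2\sigma_0(\Delta+1)(a+1)<1$.

To bound the dimension, assign each customer of a market to the site of one of its media.
For $r\le n$ larger than a constant, take the largest $j\le J$ for which a subtree of height $j$ carries at most $r$ vertices of $G$.
Then $b^j=\Omega(r)$.
Use these subtrees, the stars of the spare media, and singletons as blocks.
The number of cut edges is $O(\sum_{i\ge j}b^{J-i}a^i)=O(n(a/b)^j)=O(nr^{-1/d})$.

\emph{The leader can only push sites toward $0$.}
Consider one market, and let $z^*$ consist of all its media $u_i^0$.
Then $g(z^*,s)=A(s)+\text{const}$.
We claim that, for every $x$,
\begin{equation}\label{eq:mono}
\tg(x,s)-\tg(z^*,s)\ \text{ is nonincreasing in } s .
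\end{equation}
It suffices to consider a pure $z$.
Let $e_i^c\in\{0,1\}$ indicate that $z$ and $z^*$ differ at $u_i^c$.
Up to terms independent of $s$, the contribution to $g(z,s)-g(z^*,s)$ is zero for a plain customer.
It is $-e_i^1s_i$ for a non-plain customer in (ii), and $-e_i^c(s_i+s_j)$ for one in (iii).
Now raise $s_i$ from $0$ to $1$.
If $z$ and $z^*$ agree at $i$ and at all sites interacting with $i$, the difference in~\eqref{eq:mono} does not change.
Otherwise (iii) lowers it by at least $1$, and noise raises it by at most $4\Delta\sigma\le1$.
This proves the claim.

\emph{Hubs are constant in every best response.}
Flipping the minority set $S$ of a hub gains at least $C_2h_0|S|$ from the plain customers of the hub edges.
It loses $O(|S|)$ elsewhere, with a constant independent of $C_2$ and $C$.
So a large $C_2$ forces $S=\emptyset$.
Consequently, the plain customers of the hub edges give the leader nothing.
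Neither do the non-plain customers in (ii).
All other non-prize customers give her $O(n_0)$, with a constant independent of $L$, $C_2$ and $C$.
We choose $L$ so that this is at most $0.1Ln_0$.

\emph{The root reports the answer.}
Suppose that $H$ is a no-instance and the root hub has value $1$.
The bracket in $A$ is at most $-\beta m$, since the size of a vertex set minus the number of its edges is at most the independence number.
Reset the root hub and $V(H)$ to $0$.
In $\tg(z^*,\cdot)$, this gains at least $C_1\beta m$, and loses at most $ba^{J-1}\le bm$ on links and less than $m$ on noise.
By~\eqref{eq:mono}, it is an improvement against every $x$.
So the root has value $0$ in every best response.
If $H$ is a yes-instance and the root has value $0$, the bracket is at most $0$.
Setting the root to $1$ and choosing a maximum independent set raises it to at least $\beta m$.
By the same estimate, the root has value $1$ in every best response to $z^*$.

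\emph{Most hubs follow the root.}
Write $s_t$ for the value of hub $t$, and $t'$ for its parent.
Up to a constant, the terms of $\tg(z^*,s)$ that involve nonroot hubs are
\begin{equation}\label{eq:tree}
\sum_t\bigl[h_ts_t-K_t^+s_t(1-s_{t'})-K_t^-(1-s_t)s_{t'}\bigr].
\end{equation}
All the coefficients are independent.
At height $j$, the variable $h_t$ is symmetric with variance $O(\sigma^2a^j)$.
Each of $K_t^+,K_t^-$ is a sum of $a^j$ variables $1-\omega_v$, and so is at least $a^j/2$.

Let $M_t$ be the advantage of $s_t=1$ over $s_t=0$ when the descendants of $t$ are optimized and the links to $t'$ are ignored.
Then $M_t$ equals $h_t$ plus the sum, over the children $c$ of $t$, of $M_c$ truncated to $[-K_c^-,K_c^+]$.
By induction, all these summands are independent and symmetric.
Truncation does not increase the second moment, so
\[
\E M_t^2=O\Bigl(\sigma^2\sum_{i\le j}b^{j-i}a^i\Bigr)=O(\sigma^2b^j).
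\]
Call a nonroot node $t$ \emph{defective} if $|M_t|\ge a^j/2$.
This has probability $O(\sigma^2(b/a^2)^j)$, and these bounds sum to $O(\sigma^2)$ over $j$.
For small $\sigma_0$, Markov's inequality shows that, with probability at least $0.99$, at least $0.9n_0$ sites lie in hubs with no defective node on their path to the root.

A nondefective node takes its parent's value in every optimal assignment of its subtree in~\eqref{eq:tree}.
So in a yes-market, $z^*$ collects at least $0.9Ln_0$ from prizes.

Now let $s$ be a best response to any $x$, and suppose that $s_{t'}=0$ and $s_t=1$ for a nondefective $t$.
Let $W$ be the part of~\eqref{eq:tree} belonging to the subtree of $t$, with $s_{t'}=0$, and let $s^0$ maximize it.
Since $W$ is supermodular and $s\vee s^0$ has value $1$ at $t$,
\[
W(s\wedge s^0)-W(s)\ge W(s^0)-W(s\vee s^0)>0 .
\]
By~\eqref{eq:mono}, lowering $s$ to $s\wedge s^0$ on the subtree improves it, a contradiction.
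So in a no-market, every $x$ collects at most $0.1Ln_0$ from prizes.

\emph{Deciding SAT.}
If exactly one of the two instances is a yes-instance, then $\OPT\ge0.9Ln_0$.
Any strategy of value at least $0.8Ln_0$ spends at least $0.6k_L$ in the yes-market.
An $\epsilon$-accurate algorithm thus identifies that market with probability at least $0.79$, which repetition amplifies.
As in Selman~\cite{Selman}, apply this test to the two restrictions of a formula, one variable at a time.
This finds a satisfying assignment with high probability whenever one exists, so $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\section{Stable commitments in dimension two}\label{sec:stable}
From now on, $G$ has dimension at most two, $\sigma>0$, and $n$ is sufficiently large.
In this section we replace the follower's budget by a price $\lambda\in[0,\Lambda]$.
Thus $y$ ranges over all subsets of $U$, and $x$ over all distributions on them.
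Define
\begin{gather*}
g_\lambda(x,y)=\tg(x,y)-\lambda|y|,\qquad
\reg_\lambda(x,y)=\max_{y'}g_\lambda(x,y')-g_\lambda(x,y),\\
\phi(x,y)=\bigl(f(x,y),\,|y|,\,|x|\bigr).
\end{gather*}
We call $\phi$ the \emph{outcome}, and write $\|\cdot\|$ for the $\ell_1$ norm.
The next proposition says that the leader can almost force any outcome that the follower would almost accept.

\begin{proposition}\label{prop:stable}
For every $\epsilon\in(0,1]$ there is $\tau>0$ such that the following holds with probability $1-e^{-\Omega(n)}$.
For every $\lambda\in[0,\Lambda]$ and every $(x,y)$ with $\reg_\lambda(x,y)\le\tau n$, there is $x'$ with $|x'|\le\max\{|x|,\epsilon n\}$ and
\[
\|\phi(x',y')-\phi(x,y)\|\le\epsilon n+\reg_\lambda(x',y')/\tau\qquad\text{for all }y'.
\]
\end{proposition}

The statement remains true when $\tau$ is decreased.

\subsection{A single block}
Fix a price $\lambda$, a direction $w\in[-1,1]^3$, a number $M\ge3$ and an integer $q\ge4$. Put $\gamma=1/q$.
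Let $B$ be a set of at most $r$ vertices.
The \emph{game on $B$} keeps the media in $B$ and the \emph{internal} customers, namely those $v\in B$ with $N_v\subseteq B$.
It depends only on the noise in $B$.
Its outcomes $\phi_B$ have norm at most $2r$ and mutual distance at most $2r$.
Let $Y(x)$ be the set of replies whose regret in this game is at most $M\sqrt r$.

We call $B$ \emph{good} if there are a strategy $x_B$ and an outcome $c_B$ of this game such that
\begin{align}
\|\phi_B(x_B,y)-c_B\|&\le13\gamma r&&\text{for all }y\in Y(x_B),\label{eq:g1}\\
w\cdot\phi_B(x,y)&\le w\cdot c_B+13\gamma r&&\text{for all }x\text{ and all }y\in Y(x).\label{eq:g2}
\end{align}

\begin{lemma}\label{lem:block}
There are $\rho>0$ and $r_0$, depending only on $q,M,\sigma$, with the following property.
If $r\ge r_0$, $Z\subseteq B$ and $|Z|\le\gamma r$, then, conditioned on any values of the noise in $Z$, the set $B$ is good with probability at least $\rho$.
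\end{lemma}

\begin{proof}
We show that one of boundedly many small shifts of the noise makes $B$ good, and then bound the effect of these shifts on probabilities.

Let $\psi(t)=\min\{1,(\sigma-|t|)/(\gamma\sigma)\}$.
Put $\psi_i=\psi(\omega_i)$ for $i\in B\setminus Z$ and $\psi_i=0$ for $i\in Z$.
For $\theta\in\mathbb R^2$, let $T_\theta\omega$ be obtained by adding $\theta_1\psi_v$ to each $\omega_v$ and $\theta_2\psi_u$ to each $\omega_u$.
This adds $\theta\cdot\hat\phi(x,y)$ to the follower's utility on $B$, where
\[
\hat\phi(x,y)=\Bigl(\sum_{v\text{ internal}}\psi_vf_v(x,y),\ \sum_{u\in B\cap U}\psi_uy_u\Bigr).
\]
By Markov's inequality, with probability at least $1/2$ there are at most $3\gamma r$ indices with $\psi_i<1$.
Fix such an $\omega$.
Then $\hat\phi$ is always within $3\gamma r$ of the first two coordinates of $\phi_B$.
Any two values of $\hat\phi$ are within $r$ of each other.

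Let $\eta=qM/\sqrt r$, so that $M\sqrt r/\eta=\gamma r$.
Let $Y_\theta(x)$ denote $Y(x)$ under the noise $T_\theta\omega$.
Say that $x$ is \emph{stable at $\theta$} if $\phi_B(x,\cdot)$ has diameter at most $12\gamma r$ on $Y_\theta(x)$.

\emph{Step 1: every $x$ is stable at some point of every $q\times q$ square of the grid $\eta\mathbb Z^2$.}
Let $\Gamma(\theta)$ be the follower's maximum utility against $x$ under $T_\theta\omega$.
Let $D_i^+(\theta)$ and $D_i^-(\theta)$ be its forward and backward difference quotients in coordinate $i$, with step $\eta$.
They lie in $[0,r]$.
Using a reply $y\in Y_\theta(x)$ at the neighboring grid points gives
\[
D_i^-(\theta)-\gamma r\le\hat\phi_i(x,y)\le D_i^+(\theta)+\gamma r .
\]
Along a grid line in direction $i$, the differences $D_i^+-D_i^-$ telescope to at most $r$.
So $\sum_{i=1,2}(D_i^+-D_i^-)\le2\gamma r$ at some point of the square.
At that point $\hat\phi(x,\cdot)$ has diameter at most $6\gamma r$ on $Y_\theta(x)$, and $x$ is stable.

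\emph{Step 2: some shift makes $B$ good.}
Let
\[
\opt(\theta)=\max\{w\cdot\phi_B(x,y):y\in Y_\theta(x)\},
\]
where $x$ is also a variable. The maximum is attained by compactness.
We define a walk $\theta^0,\dots,\theta^q$ on the grid, starting at $\theta^0=0$.
Let $(x,y)$ attain $\opt(\theta^t)$.
By Step 1, $x$ is stable at some grid point
\[
\theta^{t+1}=\theta^t+\eta\bigl(q^2(w_1,w_2)+\xi\bigr),\qquad\xi\in[0,q]^2 .
\]
Take any $y'\in Y_{\theta^{t+1}}(x)$.
Adding the near-optimality inequalities of $y$ and $y'$ yields
\[
(\theta^{t+1}-\theta^t)\cdot\bigl(\hat\phi(x,y')-\hat\phi(x,y)\bigr)\ge-2M\sqrt r .
\]
Hence $(w_1,w_2)\cdot(\hat\phi(x,y')-\hat\phi(x,y))\ge-(2\gamma r+qr)/q^2\ge-3\gamma r$.
The third coordinate of $\phi_B$ does not depend on the reply, so
\begin{equation}\label{eq:walk}
w\cdot\phi_B(x,y')\ge\opt(\theta^t)-9\gamma r .
\end{equation}
Since $|\opt|\le2r$, some step has $\opt(\theta^{t+1})\le\opt(\theta^t)+4\gamma r$.
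For this step, set $x_B=x$ and $c_B=\phi_B(x,y')$.
Stability gives~\eqref{eq:g1} and inequality~\eqref{eq:walk} gives~\eqref{eq:g2}, both under the noise $T_{\theta^{t+1}}\omega$.

The walk stays in $\Theta=\eta(\mathbb Z^2\cap[-2q^3,2q^3]^2)$.
Writing $\mathcal E$ for the set of noise vectors that make $B$ good, we obtain
\begin{equation}\label{eq:union}
\sum_{\theta\in\Theta}\Pr[T_\theta\omega\in\mathcal E]\ge1/2 .
\end{equation}

\emph{Step 3: change of measure.}
A coordinate $\vartheta$ of a point of $\Theta$ has $|\vartheta|\le2q^4M/\sqrt r$, which is at most $\gamma\sigma/2$ when $r_0$ is large.
Then $t\mapsto t+\vartheta\psi(t)$ is an increasing piecewise linear bijection of $[-\sigma,\sigma]$.
The density of its image measure, relative to the uniform one, has second moment
\[
\E\frac1{1+\vartheta\psi'}\le\E\bigl[1-\vartheta\psi'+2\vartheta^2\psi'^2\bigr]\le1+\frac{8q^{10}M^2}{\sigma^2r},
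\]
where we used $\E\psi'=0$ and $|\psi'|\le q/\sigma$.
There are at most $r$ independent coordinates.
So the density of $T_\theta\omega$ has second moment at most $K=\exp(8q^{10}M^2/\sigma^2)$.
By the Cauchy--Schwarz inequality, $\Pr[T_\theta\omega\in\mathcal E]\le\sqrt{K\Pr[\mathcal E]}$.
Together with~\eqref{eq:union}, this proves the lemma with $\rho=1/(4K|\Theta|^2)$.
\end{proof}

\subsection{The whole graph}
We need a way to average strategies that also averages the follower's optimal utility.
A \emph{local function} $h(z,y)$ is a sum of $O(1)$-bounded terms, one for each vertex.
The term of a customer $v$ depends on the coordinates in $N_v$, and the term of a medium $u$ depends on $(z_u,y_u)$.

\begin{lemma}[Splicing]\label{lem:splice}
Given pairs $(x_i,y_i)$, convex weights $\mu_i$, and $O(1)$ local functions, there is a pair $(x,y)$ such that each of these functions $h$ satisfies, up to an error $O(n^{3/4})$,
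\[
h(x,y)=\sum_i\mu_ih(x_i,y_i),\qquad
\max_{y'}h(x,y')=\sum_i\mu_i\max_{y'}h(x_i,y').
\]
\end{lemma}

\begin{proof}
Partition $G$ into blocks of size at most $\sqrt n$ with $O(n^{3/4})$ cut edges.
Give each block an independent index with distribution $\mu$.
On a block with index $i$, use the restriction of $y_i$ and the marginal of $x_i$.
Let $x$ be the product of these marginals.
Dropping the noninternal customers changes each quantity by $O(n^{3/4})$.
After that, each left-hand side is a sum of independent block terms, and its mean is the right-hand side.
Its variance is $O(\sum_B|B|^2)=O(n^{3/2})$.
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Choose $\gamma=1/q$ with $102\gamma\le\epsilon^2/4$, and let $M=\max\{3,12\kappa/\gamma\}$.
Take $\rho$ and $r_0$ from Lemma~\ref{lem:block}, and choose $J$ with $(1-\rho)^{J/2}\le\gamma$.
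Set
\[
r_1=\max\{r_0,(M/\gamma)^2\},\qquad r_{j+1}=qr_j,\qquad\tau=\gamma/(2r_J).
\]

\emph{Step 1: good blocks cover almost all vertices.}
We construct nested partitions $\mathcal P_J,\dots,\mathcal P_1$, starting from the trivial partition $\mathcal P_{J+1}$.
To obtain $\mathcal P_j$, cut each block of $\mathcal P_{j+1}$ along the partition of Definition~\ref{def:dim} for $r_j$.
Within that block, merge pieces of size less than $r_j/2$ in pairs until at most one such piece remains.
Then $\mathcal P_j$ cuts at most $2\kappa n/\sqrt{r_j}$ edges.
Also $|\mathcal P_j|\le2n/r_j+|\mathcal P_{j+1}|$, which gives $|\mathcal P_j|\le4n/r_j+1$.

Call $B\in\mathcal P_j$ \emph{regular} if $|B|\ge r_j/2$ and $|\partial B|\le M\sqrt{r_j}/3$.
The blocks that violate the first condition contain at most $r_j|\mathcal P_{j+1}|/2\le3\gamma n$ vertices.
Those that violate the second contain at most $12\kappa n/M\le\gamma n$ vertices.
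So all but $8\gamma n$ vertices lie in regular blocks on at least $J/2$ levels.

Fix $\lambda$ and $w$, and let $B_1\subseteq\dots\subseteq B_J$ be the blocks containing such a vertex.
Goodness of $B_j$ is understood with $r=r_j$.
The goodness of $B_1,\dots,B_{j-1}$ is determined by the noise in $B_{j-1}$, and $|B_{j-1}|\le\gamma r_j$.
By Lemma~\ref{lem:block}, the vertex lies in no regular good block with probability at most $(1-\rho)^{J/2}\le\gamma$.
Distinct blocks of $\mathcal P_J$ behave independently and have bounded size.
By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$ at most $10\gamma n$ vertices lie in no regular good block.
By a union bound, we may assume this for all multiples $\lambda$ of $\gamma/r_J$ in $[0,\Lambda]$ and all $w\in\gamma\mathbb Z^3\cap[-1,1]^3$.

\emph{Step 2: one strategy for each direction.}
For such $\lambda$ and $w$, let $\mathcal B$ be the family of inclusion-maximal regular good blocks. They are disjoint.
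Let $x_w$ play $x_B$ independently on each $B\in\mathcal B$ and buy nothing elsewhere.
Put $c_w=\sum_{B\in\mathcal B}c_B$.

Consider any pair $(x,y)$.
Suppose that on a block $B\in\mathcal B$ of level $j$, the restriction of $y$ has regret above $M\sqrt{r_j}$.
Replacing it by a best reply in the game on $B$ increases $g_\lambda$ by more than $M\sqrt{r_j}-2|\partial B|\ge1$.
These replacements can be made one after another.
So there are at most $\reg_\lambda(x,y)$ such blocks, and each has outcomes of diameter at most $2r_J$.
On the other blocks we apply~\eqref{eq:g1} or~\eqref{eq:g2}, with total error at most $26\gamma n$.
Finally, $|\partial B|\le\gamma|B|$ for regular blocks, so $\|\phi-\sum_{B\in\mathcal B}\phi_B\|\le21\gamma n$.

Rounding an arbitrary price down to the grid changes every regret by at most $\gamma n/r_J$.
Thus, for every $\lambda\in[0,\Lambda]$ and every grid direction $w$, we have $x_w$ and $c_w$ with
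\begin{align}
\|\phi(x_w,y)-c_w\|&\le49\gamma n+2r_J\,\reg_\lambda(x_w,y)&&\text{for all }y,\label{eq:pin}\\
w\cdot\phi(x,y)-w\cdot c_w&\le49\gamma n+2r_J\,\reg_\lambda(x,y)&&\text{for all }x,y.\label{eq:dom}
\end{align}

\emph{Step 3: convexity.}
Fix $\lambda$, and let $\mathcal C$ be the convex hull of the points $c_w$.
Suppose that $\reg_\lambda(x,y)\le\tau n$.
By~\eqref{eq:dom}, after rounding $w$ to the grid,
\[
w\cdot\phi(x,y)\le\max_{c\in\mathcal C}w\cdot c+52\gamma n\qquad\text{for all }w\in[-1,1]^3 .
\]
By the separation theorem, $\phi(x,y)$ is within $52\gamma n$ of $\mathcal C$.

Say that $x'$ \emph{pins} a point $c$ with error $\beta$ if $\|\phi(x',y')-c\|\le\beta+\reg_\lambda(x',y')/\tau$ for all $y'$.
This is equivalent to the eight inequalities
\[
\max_{y'}(g_\lambda+\tau\,a\cdot\phi)(x',y')-\max_{y'}g_\lambda(x',y')\le\tau(a\cdot c+\beta),\qquad a\in\{-1,1\}^3 .
\]
By~\eqref{eq:pin}, $x_w$ pins $c_w$ with error $49\gamma n$.
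Lemma~\ref{lem:splice} averages the left-hand sides up to $o(n)$, so every point of $\mathcal C$ is pinned with error $50\gamma n$.
Hence every point within $52\gamma n$ of $\mathcal C$ is pinned with error $102\gamma n\le\epsilon^2n/4$.

Let $y_\emptyset$ be a reply to the empty campaign with zero regret.
The point
\[
c=(1-\epsilon/4)\,\phi(x,y)+(\epsilon/4)\,\phi(\emptyset,y_\emptyset)
\]
is within $52\gamma n$ of $\mathcal C$, so some $x'$ pins it with error $\epsilon^2n/4$.
Since $\|c-\phi(x,y)\|\le\epsilon n/2$, this $x'$ pins $\phi(x,y)$ with error $\epsilon n$.
Looking at the third coordinate for a reply with zero regret, we get $|x'|\le(1-\epsilon/4)|x|+\epsilon^2n/4\le\max\{|x|,\epsilon n\}$.
\end{proof}

\section{Algorithm for graphs of dimension two}\label{sec:alg}

\subsection{A lower bound from a zero-sum game}
We now restore the follower's budget, which we denote by $k$.
For $\lambda\ge0$ and $\tau>0$, let
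\[
\Phi_{\lambda,\tau}(x,y;k)=\frac1\tau\Bigl[\tg(x,y)-\lambda k-\max_{y'\subseteq U}(g_\lambda-\tau f)(x,y')\Bigr].
\]
This is the guaranteed payoff in a zero-sum game in which one player chooses $(x,y)$ and the other chooses $y'$.
It plays the role of the zero-sum surrogate in~\cite{Hatano}, and is a variant of the value-function penalty used in bilevel programming~\cite{YZ}.

\begin{lemma}\label{lem:cert}
If $|y'|\le k$ and $\tg(x,y')\ge\tg(x,y)-\delta n$, then $f(x,y')\ge\Phi_{\lambda,\tau}(x,y;k)-\delta n/\tau$.
\end{lemma}

\begin{proof}
Using $y'$ in the maximum, we get
$\tau\Phi_{\lambda,\tau}(x,y;k)\le\tg(x,y)-\tg(x,y')-\lambda(k-|y'|)+\tau f(x,y')\le\delta n+\tau f(x,y')$.
\end{proof}

We next show that this bound is almost tight for most budgets.
Proposition~\ref{prop:stable} does not give this directly.
It preserves the follower's spending only up to $\epsilon n$, which is far more than the margin $\tau n$.
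We therefore apply it at two accuracies.
Let $\tau_0\le1$ be its constant for accuracy $\epsilon$, and put
\[
\nu=\epsilon\tau_0/(2\Lambda),\qquad\epsilon_1=\epsilon^2\nu/30 .
\]
Let $\tau_1\le\tau_0$ be its constant for accuracy $\epsilon_1$.
Let $\Phi^*(k)$ be the maximum of $\Phi_{\lambda,\tau}(x,y;k)$ subject to $|x|\le k_L$, $|y|\le k$, $\lambda\in[0,\Lambda]$ and $\tau\in\{\tau_0,\tau_1\}$.
Here the leader's budget is imposed only in expectation.

\begin{lemma}\label{lem:budget}
With probability $1-e^{-\Omega(n)}$, for every $k_L\ge\epsilon n$, we have $\Phi^*(k)\ge\OPT(k)-4\epsilon n$ for all but at most $\epsilon n$ values of $k\in\{0,\dots,|U|\}$.
\end{lemma}

\begin{proof}
Assume that Proposition~\ref{prop:stable} holds at both accuracies.
Fix $k$, and let $(x^*,y^*)$ be a strong Stackelberg equilibrium for this budget.
All $o(n)$ terms below are $O(n^{3/4})$, uniformly in $k$ and $k_L$.

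\emph{Step 1: a price.}
Let $\lambda\ge0$ minimize the convex function $\lambda k+\max_yg_\lambda(x^*,y)$.
We may take $\lambda\le\Lambda$, because the empty reply is optimal at every price of at least $\Lambda$.
By optimality of $\lambda$, some reply with zero regret has size at most $k$.
If $\lambda>0$, some reply with zero regret also has size at least $k$.
In that case, splice the two replies for the functions $g_\lambda(x^*,\cdot)$ and $|\cdot|$ to obtain size $k\pm o(n)$, and delete any excess media.
In both cases we get a feasible reply with utility at least $\lambda k+\max_yg_\lambda(x^*,y)-o(n)$.
Since $y^*$ is a best response,
\begin{equation}\label{eq:dual}
\reg_\lambda(x^*,y^*)+\lambda(k-|y^*|)=o(n).
\end{equation}

Apply Proposition~\ref{prop:stable} to $(x^*,y^*)$ at the two accuracies, obtaining $x_0$ and $x_1$ with $|x_i|\le k_L$.
Let $y_i$ be a reply to $x_i$ with zero regret.
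Then $|y_1|$ is within $\epsilon_1n$ of $|y^*|$.
Define
\[
F_\tau(x)=\frac1\tau\Bigl[\max_yg_\lambda(x,y)-\max_y(g_\lambda-\tau f)(x,y)\Bigr]
=\min_y\Bigl[f(x,y)+\frac{\reg_\lambda(x,y)}\tau\Bigr].
\]
The proposition gives $F_\tau(x_i)\ge\OPT(k)-\epsilon n$ for every $\tau\le\tau_i$. Moreover,
\begin{equation}\label{eq:split}
\Phi_{\lambda,\tau}(x,y;k')=F_\tau(x)-\bigl[\reg_\lambda(x,y)+\lambda(k'-|y|)\bigr]/\tau .
\end{equation}

\emph{Step 2: either $k$ or a nearby interval of budgets is served.}
Suppose first that $|y_0|$ is within $\nu n$ of $|y^*|$.
By~\eqref{eq:dual}, the bracket in~\eqref{eq:split} for $(x_0,y_0;k)$ is at most $\Lambda\nu n+o(n)$.
Deleting at most $\nu n$ media makes $y_0$ feasible and increases the bracket by at most $\Lambda\nu n$.
With $\tau=\tau_0$, we conclude that $\Phi^*(k)\ge\OPT(k)-3\epsilon n$.

Otherwise there are at least $\nu n/2$ integers $\ell$ between $|y_0|$ and $|y_1|$, endpoints included.
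For each of them, splicing $(x_0,y_0)$ and $(x_1,y_1)$ with suitable weights gives a pair $(x,y)$ with
\[
|y|=\ell\pm o(n),\qquad\reg_\lambda(x,y)=o(n),\qquad F_{\tau_1}(x)\ge\OPT(k)-\epsilon n-o(n),
\]
and $|x|\le k_L+o(n)$.
Delete $o(n)$ media from $y$, and let $x$ play the empty set with probability $o(1)$.
Since $k_L\ge\epsilon n$, this achieves $|y|\le\ell$ and $|x|\le k_L$ and preserves the displayed estimates.
By~\eqref{eq:dual} and~\eqref{eq:split},
\[
\Phi^*(k')\ge\OPT(k)-3\epsilon n\qquad\text{for }k'=\ell+k-|y^*| .
\]
These values $k'$ form an interval of at least $\nu n/2$ integers in $[0,2n]$.
One end of this interval is within $\epsilon_1n$ of $k$.

\emph{Step 3: counting.}
Suppose that $\Phi^*(k)<\OPT(k)-4\epsilon n$.
Choose a multiple $t$ of $\epsilon n$ in $[\OPT(k)-4\epsilon n,\ \OPT(k)-3\epsilon n]$.
Over all $k$, at most $3/\epsilon$ values of $t$ arise.
Let $S_t=\{k'\in\{0,\dots,2n\}:\Phi^*(k')\ge t\}$.
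Then $k\notin S_t$.
By Step 2, however, $k$ is within $\epsilon_1n$ of a maximal interval of $S_t$ that has at least $\nu n/2$ elements.
There are at most $5/\nu$ such intervals, and each accounts for at most $2\epsilon_1n$ values of $k$.
The total is at most $(3/\epsilon)(5/\nu)(2\epsilon_1n)=\epsilon n$.
\end{proof}

\subsection{Dynamic programming}
Unlike $\fBR$, the function $\Phi$ changes little when a few customers are removed.
We can therefore maximize it by decomposing the graph.

\begin{lemma}\label{lem:dp}
In $O(n^3)$ time, we can find $x\in D_L$, $y$ with $|y|\le k$, $\lambda\ge0$ and $\tau\in\{\tau_0,\tau_1\}$ such that $\Phi_{\lambda,\tau}(x,y;k)\ge\Phi^*(k)-\epsilon n$.
\end{lemma}

\begin{proof}
Let $\zeta>0$ be a constant.
Each approximation below changes $\tau\Phi$ by $O(\zeta n)$, where the hidden constant depends only on $\Delta$.
So it suffices to take $\zeta$ to be a small multiple of $\epsilon\tau_1$.
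In particular, the input numbers need only be read to accuracy $\zeta$.

Choose an integer $R$ with $2\kappa(1+\ln R)/\sqrt R\le\zeta$.
There are $O(n)$ connected vertex sets of size at most $R$. Give each such set $S$ the cost $|\partial S|$.
The components of the blocks in Definition~\ref{def:dim} cover all vertices at cost at most $2\kappa n/\sqrt R$.
The greedy algorithm for weighted set cover has ratio $1+\ln R$~\cite{Chvatal}, so it finds a cover of cost at most $\zeta n$.
Assign each vertex to the first chosen set that contains it.
This gives blocks of size at most $R$.
Every cut edge lies in the boundary of a chosen set, so there are at most $\zeta n$ cut edges.

Drop the noninternal customers, and restrict $\lambda$ to multiples of $\zeta$.
For fixed $\lambda$ and $\tau$, the objective is now a constant plus a sum over blocks.
Each summand depends only on the marginal of $x$ and the restriction of $y$ to that block.
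Let $Q=\lceil2^R/\zeta\rceil$.
Round the probabilities in each marginal down to multiples of $1/Q$, and move the lost mass to the empty set.
This moves mass at most $\zeta$ and does not increase $|x|$.
Each block now has $O(1)$ options.
A dynamic program over the blocks, with the integers $Q|x|$ and $|y|$ as its state, finds the best feasible combination in $O(n^3)$ time.

It remains to meet the leader's budget with probability one.
Each chosen marginal is uniform on a list of $Q$ sets.
We build $Q$ campaigns block by block, giving each campaign one set of the list and matching larger sets to currently smaller campaigns.
The sizes of the campaigns then always differ by at most $R$, and their final average is at most $k_L$.
The uniform distribution on them has the required marginals.
Deleting at most $R$ media from each campaign gives $x\in D_L$ and changes $\tau\Phi$ by $O(R)$.
\end{proof}

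\begin{proof}[Proof of Theorem~\ref{thm:main}]
Output the strategy $x$ of Lemma~\ref{lem:dp}, and let $\delta=\epsilon\tau_1$.
The reply $y$ found there is feasible.
Hence every $y'\in D_F$ within $\delta n$ of the follower's optimum satisfies the hypothesis of Lemma~\ref{lem:cert}, which gives $f(x,y')\ge\Phi^*(k_F)-2\epsilon n$.
By Lemma~\ref{lem:budget}, this is at least $\OPT-6\epsilon n$ for all but $\epsilon n$ values of $k_F$.
Replacing $\epsilon$ by $\epsilon/6$ proves the first statement.

For a budget allocation game, apply that statement with $\epsilon/\Delta$ in place of $\epsilon$.
If $k_L<\epsilon n/\Delta$, then $\OPT\le\Delta k_L<\epsilon n$, and every strategy meets the guarantee.
\end{proof}

\section{Conclusion}\label{sec:con}
For bounded-degree markets with a small fixed level of noise, two is the largest dimension in which the Stackelberg budget allocation game has an additive approximation scheme for almost all follower's budgets, assuming NP $\ne$ RP.
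In dimension two, the scheme needs neither submodularity nor favorable tie-breaking.

The result classifies complexity and is not a practical method, since our constants are multiply exponential in $1/\epsilon$ and $1/\sigma$.
We do not know whether the exceptional budgets in Theorem~\ref{thm:main} can be removed.
Our noise acts on the follower's values, and we have not shown that perturbing only $p$ and $p_F$ suffices.
Finally, the hard graphs above dimension two are built from expanders, and the case of the cubic lattice remains open.

\end{document}
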